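# Combination Estimators for Coordinated k-mins Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

*Collections of sets are often stored as coordinated $k$-mins (MinHash) sketches. An aggregate over $t$ sets is usually estimated by merging their sketches, which keeps $k$ out of as many as $tk$ samples. Cohen and Kaplan showed how to use the remaining samples of bottom-$k$ sketches. Their method needs a threshold that $k$-mins sketches do not store.*

*We ask what the discarded samples of $k$-mins sketches are worth, and for which queries. For $k\ge 12\log_2t+32$ we derive unbiased estimators in which a key contributes variance according to the cheapest term of the predicate that it satisfies. For unions, this matches the bottom-$k$ guarantee within a constant factor on every data set, and reduces the variance of merging by a factor of up to $t$. An arbitrary predicate can be estimated with variance $O(\sum_A w(A)^2/k)$.*

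*For every monotone predicate we determine the optimal leading constant of the variance: it is the total weight of the sets in the heaviest minimal term. For the predicate "in at least $d$ sets," every $k$-mins estimator loses a factor of order $d$ to bottom-$k$ sketches.*

## 1. Introduction

We consider a collection $\mathcal S$ of $t$ sets of weighted keys, with union $U$. A query asks for the weight of the keys that satisfy a predicate on their set memberships and attributes. If each set holds the visitors of one page, typical queries are:

- **Reach:** the number of users who visited some page.
- **Frequency:** the number who visited at least $d$ pages.
- **Exclusive reach:** the number who visited exactly one page.

The $k$-mins sketch of a set [3, 4] stores its least-ranked key under each of $k$ rank assignments, which are shared by all sets. The standard estimator takes coordinate-wise minima to obtain a sketch of $U$. If the true answer is $w_f$, the variance of this *union-sketch* estimator is about $w_f\,w(U)/k$.

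Cohen and Kaplan [5] improved on the union-sketch for bottom-$k$ sketches. Their short and long *combinations* (SCS and LCS) retain samples that merging discards. They note that their estimators do not extend to $k$-mins sketches, for which they knew nothing better than merging. Later work improved $k$-mins estimates for pairs of sets (Section 8). We ask how much can be gained from *many* $k$-mins sketches, and how the gain depends on the predicate.

There are two obstacles. A bottom-$k$ sketch stores the rank that a sampled key had to beat, whereas a $k$-mins sample hides that rank. Also, one key can be the minimum of many sets at once, so errors made on different sets can be strongly correlated.

**Our contributions.** We obtain unbiased estimators that use only the existing sketches. Their guarantees hold for arbitrary overlaps, and $t$ may be exponential in $k$.

**Combination estimators.** Write the predicate in disjunctive normal form (DNF), and let the *cost* of a term be the sum of the weights of the sets it mentions. A key of weight $w(i)$ contributes $O(w(i)c_i/k)$ to the variance, where $c_i$ is the least cost of a term it satisfies (Theorem 5.1). For a union, $c_i$ is the weight of the lightest set that contains $i$, exactly as in the LCS bound. A second estimator handles every predicate with variance $O(\sum_A w(A)^2/k)$ (Theorem 5.2).

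**The optimal constant.** If $D$ is the largest cost of a term and $\log t=o(k)$, the variance can be reduced to $(1+o(1))Dw_f/k$ (Theorem 6.1). For every monotone predicate, no unbiased estimator guarantees a smaller constant than $D$ (Theorem 7.1).

**Separation from bottom-$k$ sketches.** For the frequency query, the dependence on $d$ is unavoidable even for biased estimators (Theorem 7.2).

The table gives variance bounds, up to constants, for sets of weight at most $n$.

| predicate | union-sketch | $k$-mins, this paper | bottom-$k$ [5] |
|---|---|---|---|
| union | $w(U)^2/k$ | $n\,w(U)/k$ | $n\,w(U)/k$ |
| at least $d$ sets | $w(U)w_f/k$ | $dn\,w_f/k$ | $n\,w_f/k$ |
| arbitrary, worst case | $t^2n^2/k$ | $tn^2/k$ | $tn^2/k$ |

## 2. Preliminaries

Let $I$ be a finite set of keys with weights $w(i)>0$, and let $t\ge2$. The *pattern* of key $i$ is $x_i=\{A\in\mathcal S: i\in A\}$. Logarithms are base 2 unless marked, and $C$ denotes absolute constants that may change between occurrences.

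**Sketches.** For each *coordinate* $j=1,\dots,k$, key $i$ has an independent exponential rank $r^j(i)$ with parameter $w(i)$. The sketch of $A$ stores $r^j(A)=\min_{i\in A}r^j(i)$ and the key that attains it. Empty sets are recognized from their sketches and ignored.

**Predicates and adjusted weights.** A membership predicate is a function $f:2^{\mathcal S}\to\{0,1\}$ with $f(\emptyset)=0$. An attribute-based condition selects a subpopulation $J\subseteq I$. We estimate
$$w_f(J)=\sum_{i\in J}w(i)f(x_i),$$
and write $w_f=w_f(I)$.

*Adjusted weights* $a(i)$ are computed from the sketches and vanish on keys that appear in no sketch. They are *unbiased* if $\mathrm E[a(i)]=w(i)f(x_i)$. We allow negative values. The estimate is $a(J)=\sum_{i\in J}a(i)$.

A *term* is a conjunction of conditions $i\in A$ and $i\notin A$. We use the same letter $T$ for a term and for the collection of sets it mentions. Its cost is $c(T)=\sum_{A\in T}w(A)$. Since $f(\emptyset)=0$, each term of a DNF for $f$ has a condition of the form $i\in A$.

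**The union-sketch.** We use the following version of the classic estimator. Given $m\ge3$ coordinates, let $R=\sum_{j\le m}r^j(U)$. Let $n(i)$ count the coordinates among the first $m-1$ in which $i$ is the minimum of $U$, and put $z(i)=n(i)/R$.

LEMMA 2.1. *For $i\in U$, the $z(i)$ have mean $w(i)$, variance $w(i)w(U)/(m-2)$, and zero covariances.*

PROOF. The counts are multinomial with $m-1$ trials and probabilities $w(i)/w(U)$, and are independent of $R$. The variable $R$ is Gamma distributed, with $\mathrm E[R^{-1}]=w(U)/(m-1)$ and $\mathrm E[R^{-2}]=w(U)^2/((m-1)(m-2))$. Multiplying moments gives the claim. □

**Bottom-$k$ bounds.** With exponential ranks, the adjusted weights of [5] are uncorrelated. A key that satisfies the predicate has variance at most $w(i)\mathrm E[1/\tau]$, where $\tau$ is its inclusion threshold. The $k$th smallest rank in $A$, or in $A\setminus\{i\}$, stochastically dominates $\mathrm{Gamma}(k)/w(A)$. This gives the bound $w(i)\min_{A\ni i}w(A)/(k-1)$ for the LCS, which applies to unions.

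For the SCS, $\tau$ is at least the minimum over sets of the $k$th smallest rank. The moment calculation in Lemma 4.3 then gives $O(w(i)\max_Aw(A)/k)$ when $k\ge 2\log t+4$.

## 3. Combinations of k-mins sketches

Fix one coordinate. The sets *closed* at rank $u$ are
$$Z(u)=\{A\in\mathcal S: r(A)<u\}=\bigcup_{i:\,r(i)<u}x_i .$$
The sketches reveal $Z(u)$ for all $u$. We use three facts.

- Key $i$ is the sample of exactly the sets in $x_i\setminus Z(r(i))$.
- For $T\subseteq\mathcal S$, $\Pr[Z(u)\cap T\ne\emptyset]\le u\,c(T)$.
- If $Z'$ is an independent copy of $Z$, then $Z(u)\cup Z'(u')$ is distributed as $Z(u+u')$.

Call a function $h(x,Z)$ *visible* if it depends on $x$ only through $x\setminus Z$ and vanishes when $x\subseteq Z$. For $Y\subseteq\mathcal S$, define the shift $P_Yh(x,Z)=h(x,Z\cup Y)$ and the difference $\Delta_Y=1-P_Y$. These operators commute and preserve visibility.

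LEMMA 3.1. *Let $(g_u)_{u>0}$ be a bounded measurable family of visible functions that decays exponentially in $u$. Then $\hat g(i)=g_{r(i)}(x_i,Z(r(i)))$ can be computed from the sketches, and it is zero if $i$ is not sampled. The variables*
$$M(i)=\hat g(i)-w(i)\int_0^\infty g_u(x_i,Z(u))\,du$$
*have mean zero, are uncorrelated, and satisfy*
$$\mathrm E[M(i)^2]=\mathrm E[\hat g(i)^2]=w(i)\,\mathrm E\int_0^\infty g_u(x_i,Z(u))^2\,du .$$

PROOF. The first claim follows from visibility. The counting process $\mathbf 1[r(i)\le u]$ has compensator $w(i)\min\{u,r(i)\}$. The integrand $g_u(x_i,Z(u))$ is predictable. It vanishes for $u>r(i)$, because then $x_i\subseteq Z(u)$. So $M(i)$ is its stochastic integral against the compensated process.

For counting processes with continuous compensators and no common jumps, such integrals have mean zero and are uncorrelated, and the second moment is the expected integral of the squared integrand against the compensator [1, Ch. II]. Applying the mean-zero statement to $g_u^2$ gives the formula for $\mathrm E[\hat g(i)^2]$. □

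The integral in $M(i)$ is a *known* function of the unknown pattern $x_i$. If it differs from $f(x_i)$, we can estimate the difference from other coordinates, and repeat. The next lemma shows that repeated differences decay.

**Guards.** Let $v(A)>0$ be rough estimates of $w(A)$, regarded as fixed for now. Put
$$v(T)=\sum_{A\in T}v(A),\qquad \beta=\max\Big\{1,\max_A\frac{w(A)}{v(A)}\Big\},\qquad \gamma=\max_A\frac{v(A)}{w(A)} .$$
Let $\varphi:2^{\mathcal S}\to[-1,1]$. A *guard* of $\varphi$ at $Z$ is a collection $T$ such that $\varphi(Z\cup Y)=\varphi(Z)$ whenever $Y\cap T=\emptyset$. We say that $\varphi$ has *width* at most $V$ if at every $Z$ it has a guard with $v(T)\le V$.

Let $G$ be a finite index set. Let $Y_j$ $(j\in G)$ be independent, with $Y_j$ distributed as $Z(u_j)$. Here $u_j\le\delta_j/V$ may be random, independently of the ranks. Define
$$\Delta_G=\prod_{j\in G}\Delta_{Y_j},\qquad e_G(Z)=\mathrm E\big[(\Delta_G\varphi(Z))^2\big],\qquad B_G=|G|!\prod_{j\in G}4\beta\delta_j .$$

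LEMMA 3.2. *Let $\varphi$ have width at most $V$. Then $e_G(Z)\le B_G$ for all $Z$. If $G\neq\emptyset$ and $T$ is a guard at $Z$, then*
$$e_G(Z)\le 2\sum_{j\in G}\mathrm E\Big[\mathbf 1[Y_j\cap T\ne\emptyset]\big(e_{G-j}(Z)+e_{G-j}(Z\cup Y_j)\big)\Big]\le \frac{v(T)}V B_G. \tag{1}$$

PROOF. We use induction on $|G|$. The case $G=\emptyset$ is $|\varphi|\le1$.

Let $G\ne\emptyset$. If no $Y_j$ meets $T$, all values of $\varphi$ in the alternating sum $\Delta_G\varphi(Z)$ are equal, and the sum is zero. Moreover, for each $j$,
$$\Delta_G\varphi(Z)=\Delta_{G-j}\varphi(Z)-\Delta_{G-j}\varphi(Z\cup Y_j).$$
Sum over the events $Y_j\cap T\neq\emptyset$, and condition on $Y_j$ in the $j$th term. This gives the first inequality in (1).

The $j$th event has probability at most $\beta\delta_jv(T)/V$. The second inequality therefore follows from the induction hypothesis and the identity $\sum_j4\beta\delta_jB_{G-j}=B_G$. A guard with $v(T)\le V$ now gives $e_G(Z)\le B_G$. □

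## 4. Combination Estimators

The input to our estimator is a *decomposition*: a family of bounded visible functions $h_s$, $s\in\mathbb Z$, with two properties.

- $h_s(x,Z)=h_s(x\cap\mathcal S_s,Z)$, where $\mathcal S_s=\{A:v(A)\le2^s\}$.
- At most $2t^2$ of the $h_s$ are not identically zero.

The target for key $i$ is $w(i)\sum_sh_s(x_i,\emptyset)$. Let $U_s$ be the union of the sets in $\mathcal S_s$, and put
$$L=\lceil\log_4(t^3k)\rceil,\qquad \delta_\ell=\frac1{32\ell},\qquad Q_{s,\ell}=\big(\delta_\ell2^{-s-1},\ \delta_\ell2^{-s}\big].$$
For fixed $\ell$, the windows $Q_{s,\ell}$ are disjoint. With these $\delta_\ell$ we have $B_{\{1,\dots,\ell\}}=(\beta/8)^\ell$.

The estimator uses $m$ coordinates, where $2L+6\le m\le k$. They contain consecutive blocks $\mathcal C_1,\dots,\mathcal C_L$ of sizes $m_\ell=\lceil m/2^{\ell+1}\rceil$, followed by three more coordinates. This fits because $m/2+L+3\le m$.

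**Combination adjusted weights $a(i)$:**

- Set $h_{s,0}\leftarrow h_s$.
- For $\ell=1,\dots,L$, compute
$$b_\ell(i)\leftarrow\frac1{m_\ell}\sum_{j\in\mathcal C_\ell}\sum_s\frac{\mathbf 1[r^j(i)\in Q_{s,\ell}]}{|Q_{s,\ell}|}\,h_{s,\ell-1}\big(x_i,Z^j(r^j(i))\big),$$
$$h_{s,\ell}\leftarrow\frac1{m_\ell}\sum_{j\in\mathcal C_\ell}\frac1{|Q_{s,\ell}|}\int_{Q_{s,\ell}}\Delta_{Z^j(u)}h_{s,\ell-1}\,du .$$
- Let $z_s$ be the estimator of Lemma 2.1 for $U_s$ on the last three coordinates, with $z_s=0$ outside $U_s$. Output
$$a(i)\leftarrow\sum_{\ell=1}^Lb_\ell(i)+\sum_sz_s(i)\,h_{s,L}(x_i,\emptyset).$$

Every $h_{s,\ell}$ is visible and depends on $x$ only through $x\cap\mathcal S_s$. If $z_s(i)\ne0$, then $i$ is the minimum of $U_s$ in some coordinate, which reveals $x_i\cap\mathcal S_s$. So $a(i)$ can be computed from the sketches.

LEMMA 4.1. *For all $i$, $\mathrm E[a(i)]=w(i)\sum_sh_s(x_i,\emptyset)$.*

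PROOF. For $j\in\mathcal C_\ell$, condition on the earlier coordinates and apply Lemma 3.1 with
$$g_u=\sum_s\frac{\mathbf 1[u\in Q_{s,\ell}]}{m_\ell|Q_{s,\ell}|}\,h_{s,\ell-1}.$$
Denote the resulting errors by $M^j(i)$. By the definition of $h_{s,\ell}$,
$$b_\ell(i)=w(i)\sum_s(h_{s,\ell-1}-h_{s,\ell})(x_i,\emptyset)+\sum_{j\in\mathcal C_\ell}M^j(i).$$
Summing over $\ell$ gives
$$a(i)-w(i)\sum_sh_s(x_i,\emptyset)=\sum_jM^j(i)+\sum_s\big(z_s(i)-w(i)\big)h_{s,L}(x_i,\emptyset). \tag{2}$$
Each $M^j(i)$ has mean zero given the earlier coordinates. So does the last sum, by Lemma 2.1 and because $h_{s,L}(x_i,\emptyset)=0$ for $i\notin U_s$. □

To bound the variance, let $Y_1,\dots,Y_L$ be independent, with $Y_\ell$ distributed as $Z(u)$ for $u$ uniform in $Q_{s,\ell}$. Define
$$e_{s,\ell}(i)=\mathrm E\big[(\Delta_{Y_1}\cdots\Delta_{Y_\ell}h_s(x_i,\emptyset))^2\big],\qquad\Phi_\ell(i)=\sum_s2^se_{s,\ell}(i).$$

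LEMMA 4.2. *For every $J\subseteq I$,*
$$\mathrm{VAR}[a(J)]\le\frac{C\beta}m\sum_{i\in J}w(i)\sum_{\ell=0}^L4^\ell\,\Phi_\ell(i).$$

PROOF. Realize $Y_\ell$ as $Z^j(u)$, with $j$ uniform in $\mathcal C_\ell$ and $u$ uniform in $Q_{s,\ell}$. Then $h_{s,\ell}$ is the conditional expectation of $\Delta_{Y_1}\cdots\Delta_{Y_\ell}h_s$ given the ranks. By Jensen's inequality and $P_Y=1-\Delta_Y$,
$$\mathrm E[h_{s,L}(x_i,\emptyset)^2]\le e_{s,L}(i),\qquad\mathrm E[h_{s,\ell-1}(x_i,Y_\ell)^2]\le2e_{s,\ell-1}(i)+2e_{s,\ell}(i).$$

Sum (2) over $i\in J$. Terms from different coordinates are orthogonal, and each is orthogonal to the last sum. Within a coordinate, different keys are uncorrelated by Lemma 3.1.

The windows are disjoint, and $1/|Q_{s,\ell}|=64\ell\,2^s$. So for each key, block $\ell$ contributes at most
$$w(i)\cdot\frac{2^{\ell+1}}m\cdot128\,\ell\,\big(\Phi_{\ell-1}(i)+\Phi_\ell(i)\big).$$
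Since $\ell2^\ell\le4^\ell$, these contributions are within the stated bound.

For the last sum in (2), apply Cauchy–Schwarz over the at most $2t^2$ values of $s$, and then Lemma 2.1. As $w(U_s)\le\beta t2^s$, its variance is at most
$$2t^2\sum_sw(U_s)\sum_{i\in J}w(i)e_{s,L}(i)\le2\beta t^3\sum_{i\in J}w(i)\Phi_L(i).$$
Finally, $t^3\le4^L/m$. □

**Estimating the weights of the sets.** We reserve $p=2L+4$ *pilot* coordinates and set $v(A)=4p/\sum_jr^j(A)$, where the sum is over the pilot.

LEMMA 4.3. $\mathrm E[\gamma\beta^{L+2}]\le23$.

PROOF. We have $w(A)/v(A)=X_A/(4p)$, where $X_A$ is Gamma distributed with shape $p$ and rate 1. Put $b=p/2=L+2$, so that $t\le2^b$.

Since $\mathrm E[X_A^p]\le(2p)^p$, we get $\mathrm E[\beta^p]\le1+t2^{-p}\le2$. Since $\mathrm E[X_A^{-b}]\le(p/2)^{-b}$, we get $\mathrm E[\gamma^b]\le t8^b\le16^b$, and hence $\mathrm E[\gamma^2]\le16^2$. Cauchy–Schwarz gives the bound $16\sqrt2$. □

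## 5. Computing Estimates

In Sections 5 and 6 we assume $k\ge12\log t+32$. This implies $k\ge4L+12$. After the pilot there remain $m=k-p\ge k/2$ coordinates, and $m\ge2L+6$.

We choose a decomposition from the pilot, with $\sum_sh_s(x,\emptyset)=f(x)$, and run the estimator of Section 4. It is unbiased conditionally on the pilot, so its variance is the expectation of its conditional variance.

For nonempty $y\subseteq\mathcal S$, the value $v(y)$ lies between $v(A)$ and $t\,v(A)$, where $A$ maximizes $v$ on $y$. Hence $\lceil\log v(y)\rceil$ takes at most $t(\log t+2)\le2t^2$ values. This bounds the number of nonzero functions in both decompositions below.

### 5.1 Predicates in disjunctive normal form

THEOREM 5.1. *Let $f$ be given by a DNF, and let $c_i$ be the least cost of a term that $i$ satisfies. There are unbiased adjusted weights such that, for every data set and every $J$,*
$$\mathrm{VAR}[a(J)]\le\frac Ck\sum_{i\in J:\,f(x_i)=1}w(i)\,c_i .$$

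PROOF. Let $\sigma(x,Z)$ be the minimum of $\lceil\log v(T)\rceil$ over the terms $T$ that $x$ satisfies and that are disjoint from $Z$. It is $\infty$ if there is no such term. Put $h_s(x,Z)=\mathbf 1[\sigma(x,Z)=s]$. This is a decomposition of $f$. If $f(x_i)=0$, then all $h_s(x_i,\cdot)$ vanish and $a(i)=0$.

Fix a key $i$ with $f(x_i)=1$, and omit $x_i$ from the notation. The function $\sigma(Z)$ is nondecreasing in $Z$. If $\sigma(Z)>s$, the empty collection is a guard of $h_s$ at $Z$. Otherwise a term that attains $\sigma(Z)$ is a guard. So $h_s$ has width at most $2^s$.

Write $e^s_G$ for the quantity in Lemma 3.2, with $\varphi=h_s$, $V=2^s$, and the $Y_j$ of Section 4. That lemma gives
$$e^s_G(Z)\le B_G\,\psi_s(Z),\qquad\text{where }\psi_s(Z)=2^{\sigma(Z)-s}\,\mathbf 1[\sigma(Z)\le s]. \tag{3}$$
For $G=\emptyset$ this holds directly. We also have
$$\sum_s\psi_s(Z)\le2,\qquad\mathrm E[\psi_s(Z\cup Y_j)]\le2\beta\,\psi_s(Z). \tag{4}$$
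To see the second bound, note that both sides vanish if $\sigma(Z)>s$. Otherwise, $Y_j$ meets a fixed term attaining $\sigma(Z)$ with probability at most $\beta\delta_j\psi_s(Z)$. If it misses this term, $\psi_s$ is unchanged, and in all cases $\psi_s\le1$.

Now let $G=\{1,\dots,\ell\}$ with $\ell\ge1$. Let $T$ attain $\sigma(\emptyset)$, so that $T$ is a guard of every $h_s$ at $\emptyset$. We bound the two parts of the middle expression in (1). By (3),
$$\Pr[Y_j\cap T\ne\emptyset]\,e^s_{G-j}(\emptyset)\le\delta_j2^{-s}c(T)\,B_{G-j}\,\psi_s(\emptyset).$$

For the other part, $Y_j=Z(u)$ meets $T$ only if $r(i')<u$ for some key $i'$ in a set of $T$. On that event $Y_j=x_{i'}\cup Y_j$. Given $u$, the collection $x_{i'}\cup Y_j$ is independent of $r(i')$. Therefore, by (3) and (4),
$$\mathrm E\big[\mathbf 1[Y_j\cap T\neq\emptyset]\,e^s_{G-j}(Y_j)\big]\le\sum_{i'}\delta_j2^{-s}w(i')\,B_{G-j}\cdot2\beta\,\psi_s(x_{i'}).$$

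The keys $i'$ have total weight at most $c(T)$. Multiply by $2^s$, sum over $s$, and use (4) and $\sum_j\delta_jB_{G-j}=B_G/(4\beta)$:
$$\Phi_\ell(i)\le2(2+4\beta)\,c(T)\sum_j\delta_jB_{G-j}\le3c(T)B_G\le3\beta\,2^{\sigma(\emptyset)}(\beta/8)^\ell .$$
The last bound also holds for $\ell=0$, since $\Phi_0(i)=2^{\sigma(\emptyset)}$.

Finally, $2^{\sigma(\emptyset)}\le2\gamma c_i$. By Lemma 4.2, the conditional variance is at most $C\gamma\beta^{L+2}k^{-1}\sum w(i)c_i$. Lemma 4.3 completes the proof. □

The number of terms does not enter the bound. For a union, the theorem gives
$$\mathrm{VAR}[a(J)]\le\frac Ck\sum_{i\in J\cap U}w(i)\min_{A\ni i}w(A),$$
which is the LCS bound of Section 2 up to a constant.

### 5.2 Arbitrary predicates

THEOREM 5.2. *For every predicate there are unbiased adjusted weights such that, for every data set and every $J$,*
$$\mathrm{VAR}[a(J)]\le\frac Ck\sum_{A\in\mathcal S}w(A\cap J)\,w(A).$$

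PROOF. Order the sets by nondecreasing $v$. For $y\subseteq\mathcal S$, let $\pi_s(y)$ be the longest prefix of $y$ whose $v$-value is at most $2^{s-2}$. Put
$$h_s(x,Z)=f(\pi_s(x\setminus Z))-f(\pi_{s-1}(x\setminus Z)).$$
These functions are visible and depend only on $x\cap\mathcal S_s$. At $Z=\emptyset$ their sum telescopes to $f(x)$. The function $h_s$ vanishes unless some $y$ has $2^{s-3}<v(y)\le2^{s-2}$. So they form a decomposition of $f$.

Consider the prefix $\pi_s(x\setminus Z)$, together with the next member $A$ of $x\setminus Z$ if there is one and $v(A)\le2^{s-2}$. Closing sets outside this collection does not change the prefix. Indeed, either $A$ still blocks it, or every later set is too heavy to enter. The collection has $v$-value at most $2^{s-1}$. Adding the corresponding collection for $\pi_{s-1}$ shows that $h_s(x,\cdot)$ has width at most $2^s$.

If $v(x_i)\le2^{s-3}$, then $h_s(x_i,\cdot)\equiv0$. Lemma 3.2 therefore gives
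$$\Phi_\ell(i)\le(\beta/8)^\ell\sum_{s:\,2^s<8v(x_i)}2^s\le16\gamma(\beta/8)^\ell\sum_{A\ni i}w(A).$$
Apply Lemmas 4.2 and 4.3, and exchange the sums over $i$ and $A$. □

**Running time.** The averages that define $h_{s,\ell}$ need not be computed. At each use, we may substitute $\Delta_{Y_1}\cdots\Delta_{Y_\ell}h_s$ for a fresh draw of the $Y$'s, realized as in Lemma 4.2. Given the sketches, this adds independent errors of mean zero. Their second moments are bounded by the same $e_{s,\ell}(i)$, using the formula for $\mathrm E[\hat g(i)^2]$ and $\mathrm E[z_s(i)^2]\le2w(i)w(U_s)$. So only $C$ changes. Each use then takes at most $2^L\le2\sqrt{t^3k}$ evaluations of $h_s$.

## 6. Tighter estimators

To obtain the optimal constant, we spend most coordinates on a better first step. The idea is to credit a sampled key with the rate at which its remaining terms are all about to be lost. For a union, this rate is the weight of the *intersection* of the sets that sampled the key. We estimate the rate and use Section 4 to remove the bias.

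THEOREM 6.1. *Let $f$ be given by a DNF whose terms have cost at most $D$. There are unbiased adjusted weights, computed without knowledge of $D$, such that for every $J$,*
$$\mathrm{VAR}[a(J)]\le\Big(1+C\Big(k^{-1/9}+\frac{\log t}k\Big)\Big)\frac{D\,w_f(J)}k .$$

PROOF. Put $\varepsilon=k^{-1/9}$. We may assume that $\varepsilon+(\log t)/k$ is below a small absolute constant, since otherwise Theorem 5.1 suffices.

*Construction.* Condition on the pilot. Let $V=2^s$ be the least power of two with $V\ge\max_Tv(T)$, so that $V\le2\gamma D$. Let $h(x,Z)=\mathbf 1[\sigma(x,Z)<\infty]$. This function is visible, and $h(x,\cdot)$ has width at most $V$. Put
$$\kappa=\varepsilon V,\qquad\eta=\varepsilon^2/V,\qquad n_0=\lceil\varepsilon k\rceil,\qquad n_1=k-2n_0-4L-10.$$
By our assumption, $n_1\ge n_0$. Split the remaining coordinates into a block $\mathcal C'$ of size $n_0$, a block $\mathcal C''$ of size $n_1$, and a last block of size $n_0+2L+6$. Define
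$$g_u=\frac{e^{-\kappa u}}\eta\Big(h-\frac{e^{-\kappa\eta}}{n_0}\sum_{j'\in\mathcal C'}P_{Z^{j'}(\eta)}h\Big),\qquad b_0(i)=\frac1{n_1}\sum_{j\in\mathcal C''}g_{r^j(i)}\big(x_i,Z^j(r^j(i))\big).$$
Let $K$ be the average, over $(j,j')\in\mathcal C''\times\mathcal C'$, of the operators
$$K_{jj'}=\frac1\eta\int_0^\infty e^{-\kappa u}P_{Z^j(u)}\big(1-e^{-\kappa\eta}P_{Z^{j'}(\eta)}\big)\,du .$$
By Lemma 3.1, $b_0(i)$ equals $w(i)Kh(x_i,\emptyset)$ plus errors of conditional mean zero.

Run Section 4 on the last block with the single function $h_s=(1-K)h$, and add its output to $b_0$. The sum is unbiased, and the errors of the two stages are orthogonal. Keys with $f(x_i)=0$ receive zero. We fix a key with $f(x_i)=1$ and omit $x_i$.

Since $Z^j(u)\cup Z^{j'}(\eta)$ is distributed as $Z(u+\eta)$, the expectation of $K$ telescopes:
$$\bar K:=\mathrm E[K]=\frac1\eta\int_0^\eta e^{-\kappa u}\,\mathrm E[P_{Z(u)}]\,du. \tag{5}$$

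*First stage.* If $h(Z)=0$, then $g_u(Z)=0$. If $h(Z)=1$, some satisfied term avoids $Z$, so
$$q:=\Pr[h(Z\cup Z(\eta))=1]\ge e^{-D\eta}.$$
Over the block $\mathcal C'$, the value $g_u(Z)$ then has mean
$$\bar g_u(Z)=e^{-\kappa u}(1-e^{-\kappa\eta}q)/\eta\in[0,D+\kappa]$$
and variance at most $e^{-2\kappa u}D/(\eta n_0)$. By (5), $\mathrm E\int\bar g_u(Z(u))\,du=\bar Kh(\emptyset)\le1$. Hence
$$\mathrm E\int_0^\infty g_u(Z(u))^2du\le D+\kappa+\frac D{2\kappa\eta n_0}\le D(1+2\gamma\varepsilon+\varepsilon^5).$$
By Lemma 3.1, the first stage contributes at most $w_f(J)D(1+2\gamma\varepsilon+\varepsilon^5)/n_1$.

*Second stage.* Let $\varphi=\Delta_{Y_1}\cdots\Delta_{Y_\ell}h$, where the $Y$'s are as in Section 4 and are independent of $K$. Put $B=(\beta/8)^\ell$. We must bound the second moment of
$$(1-K)\varphi(\emptyset)=(1-\bar K)\varphi(\emptyset)+(\bar K-K)\varphi(\emptyset).$$

By (5), $1-\bar K$ is the average over $u\in[0,\eta]$ of $(1-e^{-\kappa u})+e^{-\kappa u}\mathrm E[\Delta_{Z(u)}]$. Apply Jensen's inequality and Lemma 3.2, with one additional difference that has $\delta=\varepsilon^2$. The first summand then has second moment at most $2\varepsilon^6B+8\beta\varepsilon^2(\ell+1)B$.

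Each $K_{jj'}$ is a signed mixture of shifts, of total mass at most $2/(\kappa\eta)=2\varepsilon^{-3}$. So Lemma 3.2 gives $\mathrm E[(K_{jj'}\varphi(\emptyset))^2]\le4\varepsilon^{-6}B$. Given the $Y$'s, terms that share neither index are independent. The second summand therefore has second moment at most
$$(1/n_0+1/n_1)\,4\varepsilon^{-6}B\le8\varepsilon^2B.$$

Thus, averaged over $\mathcal C'$ and $\mathcal C''$, we have $\Phi_\ell(i)\le CV\varepsilon^2\beta(\ell+1)(\beta/8)^\ell$. By Lemma 4.2, the second stage contributes at most
$$C\beta^{L+2}V\varepsilon^2w_f(J)/n_0\le C\gamma\beta^{L+2}\,\varepsilon\,D\,w_f(J)/k .$$

Add the two stages and average over the pilot with Lemma 4.3. The theorem follows because $n_1=k\,(1-O(\varepsilon+(\log t)/k))$. □

## 7. Lower bounds

We describe a data set by rational masses $\lambda_x$ on patterns. It consists of $N\lambda_x$ keys of weight $1/N$ with pattern $x$, for a large suitable $N$. Identifiers are assigned by a uniformly random injection into a large universe.

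In each coordinate, $Z(u)$ is a Markov chain whose law does not depend on $N$. It jumps from $Z$ to $Z\cup y$, for nonempty $y$ disjoint from $Z$, at rate
$$\lambda_Z(y)=\sum_{x:\,x\setminus Z=y}\lambda_x .$$
The rank values in the sketches are equivalent to $k$ independent paths of this chain.

For fixed $k$, $t$ and $\lambda$, the probability that some key is sampled in two coordinates is $O(1/N)$. Outside this event the identifiers are distinct random labels, one for each jump. So, as $N\to\infty$, the total variation and Hellinger distances between the sketches of two data sets exceed those between their paths by at most $o(1)$.

We first show that the constant in Theorem 6.1 is exact.

THEOREM 7.1. *Let $f$ be monotone, let $T$ be a minimal pattern with $f(T)=1$, and let $n_A>0$ for $A\in\mathcal S$. Suppose that an estimator of $w_f$ is unbiased, with variance at most $\Lambda w_f/k$, on all data sets with $w(A)\le n_A$ for all $A$. Then*
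$$\Lambda\ge\sum_{A\in T}n_A.$$

PROOF. We may take the $n_A$ rational. Let $d=|T|$, and leave the sets outside $T$ empty.

Suppose $d\ge2$, and fix a small $\mu>0$. Give mass $\lambda<\mu$ to the pattern $T$. For each $A\in T$, give mass $\mu$ to $T\setminus\{A\}$ and a further mass $n_A-d\mu$ to $\{A\}$. Then $w(A)\le n_A$, and $w_f=\lambda$ by minimality of $T$.

The Fisher information about $\lambda$ in one path is
$$F=\mathrm E\int_0^\infty\frac{\mathbf 1[Z(u)\neq T]}{\lambda_{Z(u)}(T\setminus Z(u))}\,du .$$
The chain stays at $Z=\emptyset$ for expected time $1/w(U)$, and there the denominator is $\lambda$. Once some $A$ is closed, the pattern $T\setminus\{A\}$ makes the denominator at least $\mu$. Hence
$$\lambda F\le\frac1{w(U)}+\frac\lambda\mu\sum_{A\in T}\frac1{w(A)}. \tag{6}$$

Compare the masses $\lambda$ and $\lambda+\zeta$. Let $p_0,p_1$ be the densities of the sketches, and let $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. For the estimator $a$, unbiasedness gives $\zeta=\int(a-\lambda-\zeta/2)(p_1-p_0)$. By Cauchy–Schwarz,
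$$\zeta^2\le\big(4\Lambda(\lambda+\zeta)/k+\zeta^2\big)H^2 .$$
A path density is a product of at most $d$ positive affine functions of $\lambda$ and the exponential of an affine function. So the family is differentiable in quadratic mean, and for $k$ paths $H^2=(1+o(1))\zeta^2kF/4$ as $\zeta\to0$.

Letting $N\to\infty$ and then $\zeta\to0$ gives $\Lambda\lambda F\ge1$. Now use (6), and let $\lambda\to0$ and then $\mu\to0$. In this limit $w(U)\to\sum_{A\in T}n_A$.

If $T=\{A\}$, use only the mass $\lambda<n_A$ on $\{A\}$. Then $F=\lambda^{-2}$, and the same argument gives $\Lambda\ge\lambda$. □

For $d\ge2$, this proof uses data in which few keys satisfy the predicate. For threshold predicates the loss persists without that restriction, and for biased estimators as well.

THEOREM 7.2. *Let $f$ be "in at least $d$ sets," with $t\ge2d$ and $k\ge d$. For every estimator there is a data set, with all $w(A)\le2$ and $w_f\le2t/d$, on which its mean squared error is at least $t/(Ck)$.*

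On such data, when $k\ge12\log t+32$, Theorems 5.1 and 5.2 each give variance $O(t/k)$. The SCS of bottom-$k$ sketches gives $O(t/(dk))$.

PROOF. Form $n=\lfloor t/2d\rfloor$ groups of $2d$ sets, with no keys shared between groups. Leave the other sets empty.

Draw $2d+2$ signs uniformly, subject to their sum being zero. The first $2d$ signs define a pattern $X$ in a group, with $+1$ meaning membership. Call the last two signs $\xi_1,\xi_2$. For $\alpha\in[0,1]$, give pattern $x$ in each group the mass
$$\mathrm E\big[(1+\alpha\xi_1\xi_2)\mathbf 1[X=x]\big],$$
and add mass 1 to each singleton. These data sets satisfy the stated bounds.

We have $f(X)=0$ exactly when $\xi_1=\xi_2=1$. Hence
$$\mathrm E[\xi_1\xi_2f(X)]=-\frac{d+2}{2(2d+1)},$$
and the answers at $0$ and at $\alpha$ differ by at least $n\alpha/4$.

For one group and one coordinate, the Kullback–Leibler divergence of the path at $\alpha$ from the path at $0$ is at most
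$$\mathrm E_\alpha\int_0^\infty\sum_y\frac{(\lambda^\alpha_{Z(u)}(y)-\lambda^0_{Z(u)}(y))^2}{\lambda^0_{Z(u)}(y)}\,du .$$
This follows from the likelihood of a jump process and the inequality $a\ln(a/b)-a+b\le(a-b)^2/b$.

Fix a state $Z$ with $|Z|=q<2d$. The sum over $y$ is at most $\alpha^2\,\mathrm E\big[\mathrm E[\xi_1\xi_2\mid X\setminus Z]^2\big]$. Given $X\setminus Z$, the $q+2$ unseen signs are exchangeable and their sum $\Sigma$ is known. Therefore
$$\mathrm E[\xi_1\xi_2\mid X\setminus Z]=\frac{\Sigma^2-(q+2)}{(q+2)(q+1)} .$$
The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement [12, Theorem 4]. So $\mathrm E[\Sigma^4]\le3(q+2)^2$, and the sum over $y$ is at most $4\alpha^2/(q+1)^2$.

The singleton masses ensure that the expected time spent with $|Z|=q$ is at most $1/(2d-q)$. Splitting the following sum at $q=d$, the divergence is at most
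$$\alpha^2\sum_{q=0}^{2d-1}\frac4{(q+1)^2(2d-q)}\le\frac{11\alpha^2}d .$$

Choose a rational $\alpha$ with $d/(100kn)\le\alpha^2\le d/(88kn)$. It is below 1 because $k\ge d$. The divergence over all groups and coordinates is then at most $1/8$. By Pinsker's inequality, the sketches are at total variation distance at most $1/2$ for large $N$.

By the two-point testing bound, one of the two data sets has mean squared error at least $(n\alpha/4)^2/16$, for some assignment of identifiers. Since $n\ge t/(4d)$, this is at least $t/(Ck)$. □

## 8. Related work

**Combinations of samples.** The closest work is that of Cohen and Kaplan [5], from which we take the query model and the benchmark. Dasgupta et al. [8] and Ting [17] extended combination estimators to other threshold rules. These methods use a threshold, available from the sketch, that is unaffected by the sampled key's own rank. Estimators that use partial membership information on a key were studied in [6].

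**Estimators for $k$-mins sketches.** The union-sketch goes back to Cohen [4] and Broder [3]. Lemiesz [13] applies it to general set expressions over weighted keys. Ting [16] gave estimators for unions and intersections that improve on merging and approximate an optimal procedure. R. Cohen, Katzir and Yehezkel [7] and Ertl [9] derived likelihood-based estimators for two sets. We know of no earlier unbiased $k$-mins estimator that attains the LCS bound for arbitrarily many overlapping sets.

Pagh, Stöckel and Woodruff [15] showed that $k$-permutation schemes deteriorate as the number of sets in a conjunction grows. For unbiased estimators, Theorem 7.1 gives the exact constant in this phenomenon and extends it to all monotone predicates.

**Techniques.** One coordinate of the sketches has the Marshall–Olkin distribution [14], and the union-sketch estimator corresponds to Arnold's estimator of its parameters [2]. Lemma 3.1 is a standard tool of survival analysis [1]. Lemma 3.2 is a second-moment relative of Håstad's switching lemma [11]. Correcting a residual repeatedly with fresh batches of samples follows the idea of Gross's golfing scheme [10].

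## 9. Conclusion

The samples discarded by merging $k$-mins sketches can be used without bias once $k$ exceeds a constant multiple of $\log t$. For unions they give the guarantee of the long combination of bottom-$k$ sketches, up to a constant factor. For a monotone predicate, the best variance constant is the cost of its heaviest minimal term. Bottom-$k$ sketches pay only for the heaviest single set, so their advantage lies in predicates with long terms.

Our adjusted weights can be negative, the constants $C$ are large, and we have not evaluated the estimators empirically. We leave open whether nonnegative adjusted weights can attain Theorem 5.1, and what is achievable when $k=o(\log t)$.
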